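# How many limits are needed to approximate the value of a zero-sum stochastic impulse game?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the numerical approximation of finite horizon zero-sum games in which both players use impulse controls. Coefficients and rewards are bounded, Lipschitz and independent of time, and the costs satisfy Cosso's condition, as in the convergence analysis of El Asri and Zolome. In dimension one, both players can be active only if the minimizer's impulses form a half-line. In that case we prove that, once the admissible rewards are large enough compared with the costs, no scheme posed on bounded domains converges for all of them, whatever its grids and boundary conditions. Two nested limits always recover the value. In any dimension, $k$ nested limits give an error of at most $Ce^{-k^2/C}$. In every dimension $d\ge2$ we construct a model with Brownian dynamics and smooth data in which any $k$ nested limits leave a worst-case error of at least $e^{-Ck^2}$. For that model, no finite number of limits yields the value.

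## 1 Introduction

The value of a zero-sum game with impulse controls on both sides solves the Hamilton–Jacobi–Bellman–Isaacs (HJBI) quasi-variational inequality

$$
\begin{cases}
\max\big\{\min[-\partial_tV-\mathcal LV-f,\ V-H^cV],\ V-H^\chi V\big\}=0&\text{on }[0,T)\times\mathbb R^d,\\
V(T,\cdot)=g.
\end{cases}\tag{1.1}
$$

Here $\mathcal L=b\cdot D+\frac12\operatorname{tr}(\sigma\sigma^*D^2)$, and the intervention operators are

$$
H^cV(t,x)=\sup_{\xi\in\mathcal U}[V(t,x+\xi)-c(\xi)],\qquad H^\chi V(t,x)=\inf_{\eta\in\mathcal V}[V(t,x+\eta)+\chi(\eta)],
$$

where $\mathcal V\subset\mathcal U$ are convex cones. Existence and uniqueness were studied by Cosso [7] and by El Asri and Mazid [9]. We ask which numerical methods can find $V$.

*1.1. Background for the study.* Barles and Souganidis [2] showed that monotone, stable and consistent schemes converge when the equation has a comparison principle. Azimzadeh, Bayraktar and Labahn [1] extended this to one-player impulse problems with compact impulse sets. El Asri and Zolome [10] applied the method to (1.1) in dimension one. Their Corollary 3.1 asserts that an explicit-impulse scheme on a finite grid converges to $V$.

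Our starting point is a consequence of the assumptions in [10]. They force both costs to be bounded on the cone $\mathcal V$, so a player can travel arbitrarily far at a bounded price. The argument in [10] overlooks this. Its Proposition 3.2, stated without proof, has finite sets converge in the Hausdorff metric to the unbounded cones, and its Lemma 3.4 uses this to confine optimal impulses to a compact set.

To measure the difficulty we count nested limits. This is the Solvability Complexity Index of [4], which builds on the towers of algorithms of Doyle and McMullen [8]. Becker and Hansen [3] used it for Schrödinger equations on unbounded domains. The idea of deriving lower bounds from the Baire hierarchy is taken from Colbrook [6]. We know of no earlier result of this kind for impulse games.

Our upper bounds use iterated optimal stopping [5]. For discounted one-player problems, Reisinger and Zhang [15] prove a geometric rate for this iteration. For games with compact sets of commuting impulses, Perninge [14] bounds by $Ck^{-1/2}$ the effect of allowing one player only $k$ interventions, when the other player's number is capped.

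*1.2. Contribution.* We work under Assumption 2.1, a time-independent and Lipschitz case of the hypotheses of [10], with rewards of size at most $K$.

- Let $d=1$ and let $\mathcal V$ be a half-line. Every sequence of methods that read the rewards on bounded sets has asymptotic error at least $KT-2c(0)$ for some smooth running reward. Hence Corollary 3.1 of [10] fails in its stated generality, and no other scheme can repair it.
- For $d=1$, two limits suffice. One first removes the bound on the minimizer's impulses, and then the bound on the maximizer's. If $\mathcal V$ is not a half-line, one player never acts and one limit suffices.
- For every model, $k$ limits give an error of at most $Ce^{-k^2/C}$. For an explicit model in each dimension $d\ge2$, this is optimal up to the value of $C$.

*1.3. Organization of the paper.* Section 2 fixes the setting and states the results. Section 3 proves the general upper bound. Section 4 treats dimension one, and Section 5 constructs the example in the plane. Section 6 concludes.

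## 2 Assumptions and formulation of the problem

### 2.1 The game and its value

Between interventions the state follows $dX_s=b(X_s)ds+\sigma(X_s)dW_s$. Player I adds impulses $\xi\in\mathcal U$ at cost $c(\xi)$. Player II adds impulses $\eta\in\mathcal V$ at cost $\chi(\eta)$ and has priority. Player I maximizes, and player II minimizes,

$$
\mathbb E\Big[\int_t^Tf(X_s)\,ds-\sum c(\xi_m)+\sum\chi(\eta_l)+g(X_T)\Big].
$$

**Assumption 2.1.**

$[\mathbf H_{b,\sigma}]$ The functions $b$ and $\sigma$ are bounded and Lipschitz on $\mathbb R^d$.

$[\mathbf H_{c,\chi}]$ The sets $\mathcal V\subset\mathcal U$ are closed convex cones. The costs are uniformly continuous and have positive infima. There is $\delta>0$ such that, for $\xi_1,\xi_2\in\mathcal U$ and $\eta,\eta_1,\eta_2\in\mathcal V$,

$$
\chi(\eta_1+\eta_2)\le\chi(\eta_1)+\chi(\eta_2)-\delta,\tag{2.1}
$$

$$
c(\xi_1+\eta+\xi_2)\le c(\xi_1)-\chi(\eta)+c(\xi_2)-\delta.\tag{2.2}
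$$

$[\mathbf H_{f,g}]$ The rewards $f,g:\mathbb R^d\to[-K,K]$ are $K$-Lipschitz, and $H^cg\le g\le H^\chi g$.

We call $(T,b,\sigma,\mathcal U,\mathcal V,c,\chi)$ the *model*, and write $\Omega_K$ for the set of pairs $\omega=(f,g)$ satisfying $[\mathbf H_{f,g}]$. Constants denoted by $C$ depend only on the model and $K$. Taking $\xi_1=\xi_2=0$ in (2.2) gives

$$
c(\eta)+\chi(\eta)\le2c(0)\qquad(\eta\in\mathcal V).\tag{2.3}
$$

Let $\mathcal B$ be the space of bounded uniformly continuous functions on $[0,T]\times\mathbb R^d$. We use the following result, and otherwise work only with equation (1.1).

**Theorem 2.1** ([7]; see also [9] and [10, Theorem 2.1, Corollary 2.1]). *The game has a value $V\in\mathcal B$, which is a viscosity solution of (1.1) and is $C$-Lipschitz in $x$. If $w_1,w_2\in\mathcal B$ are a subsolution and a supersolution with $w_1(T,\cdot)\le g\le w_2(T,\cdot)$, then $w_1\le w_2$.*

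### 2.2 Double obstacle problems

From now on $X=X^{t,x}$ is the uncontrolled diffusion. Since its coefficients are bounded,

$$
\sup_{t,x}\mathbb P\Big(\sup_{t\le s\le t+h}|X_s-x|>\varrho\Big)\le C_\varrho e^{-1/(C_\varrho h)}.\tag{2.4}
$$

For fixed $h$, the left side also tends to $0$ as $\varrho\to\infty$.

**Lemma 2.1** ([13]). *Let $w$ be bounded and continuous, and a viscosity subsolution of*

$$
-\partial_tw-\mathcal Lw=f\tag{2.5}
$$

*in a relatively open set $O\subset[0,T)\times\mathbb R^d$. If a stopping time $\theta\ge t$ does not exceed the exit time of $(s,X_s)$ from $O$, then $w(t,x)\le\mathbb E[w(\theta,X_\theta)+\int_t^\theta f(X_s)ds]$. The reverse inequality holds for supersolutions.*

For $\ell,u\in\mathcal B$ with $\ell(T,\cdot)\le g\le u(T,\cdot)$, consider the stopping game

$$
\mathcal D(\ell,u)(t,x)=\sup_\tau\inf_\rho\mathbb E\Big[\int_t^{\tau\wedge\rho}\!f(X_s)ds+u(\rho,X_\rho)\mathbf 1_{\rho\le\tau,\,\rho<T}+(\ell\wedge u)(\tau,X_\tau)\mathbf 1_{\tau<\rho}+g(X_T)\mathbf 1_{\tau=\rho=T}\Big],
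$$

where $\tau,\rho$ are stopping times in $[t,T]$. The function $w=\mathcal D(\ell,u)$ is a viscosity solution of

$$
\max\{\min[-\partial_tw-\mathcal Lw-f,\ w-\ell],\ w-u\}=0,\qquad w(T,\cdot)=g.
$$

This is proved in [11] for strictly separated obstacles. The general case follows by replacing $\ell$ with $\ell\wedge u-\varepsilon$ and letting $\varepsilon\to0$. The formula and $[\mathbf H_{b,\sigma}]$ show that $w\in\mathcal B$.

Any solution $w\in\mathcal B$ of this problem has the following property.

**(P)** We have $\ell\wedge u\le w\le u$. Moreover, $w$ is a subsolution of (2.5) on $\{w>\ell\}$ and a supersolution on $\{w<u\}$.

The solution is unique. Indeed, given two solutions $w,w'$, apply Lemma 2.1 up to the first time at which $w\le\ell$, $w'\ge u$ or $s=T$; at that time $w\le w'$. In particular,

$$
V=\mathcal D(H^cV,H^\chi V).
$$

The formula also shows that $\mathcal D$ is nondecreasing in both obstacles, and that

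$$
|\mathcal D(\ell,u)-\mathcal D(\ell',u')|(t,x)\le\mathbb E\sup_{t\le s\le T}\big(|\ell-\ell'|\vee|u-u'|\big)(s,X_s).\tag{2.6}
$$

A similar bound holds for changes of $f$ and $g$. Thus $\mathcal D$ is continuous under bounded, locally uniform convergence of $(f,g,\ell,u)$.

**Lemma 2.2.** *There are constants $C_0$ and $M$, depending only on the model and $K$, with the following properties. The function*

$$
V_0(t,x)=\mathbb E\,g(x+W_{T-t})-C_0\sqrt{T-t}
$$

*satisfies $-M\le V_0\le V\le M$, and*

$$
V_0\le\mathcal D(\ell,H^\chi V_0)\quad\text{for every admissible }\ell.\tag{2.7}
$$

*Moreover, $|V(t,x)-V(s,y)|\le M(|x-y|+|t-s|^{1/2})$.*

*Proof.* Put $G(t,x)=\mathbb E\,g(x+W_{T-t})$. Averaging the inequalities for $g$ gives $H^cG\le G\le H^\chi G$. Heat kernel bounds give $|\partial_tG+\mathcal LG+f|\le C/\sqrt{T-t}$. So, for large $C_0$, the functions $G\mp C_0\sqrt{T-t}$ are a subsolution and a supersolution of both (2.5) and (1.1).

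Comparison gives the bounds on $V$, and also $|V-g|\le C\sqrt{T-t}$. Choosing $\tau=T$ in the definition of $\mathcal D$ gives (2.7). Finally, comparing $V(t-h,x)\mp C\sqrt h$ with $V$ on $[h,T]$ gives the regularity in time. ∎

### 2.3 Numerical methods and main results

**Definition 2.1.** A *local method* is a map $\Gamma:\Omega_K\to\mathbb R$ with the following property. For each $\omega$ there is a bounded set $B_\omega\subset\mathbb R^d$ such that $\Gamma(\omega')=\Gamma(\omega)$ whenever $\omega'=\omega$ on $B_\omega$.

A *tower of height $k$* is a family of local methods $\Gamma_{n_k,\dots,n_1}$ such that

$$
\Gamma_\infty(\omega)=\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_k,\dots,n_1}(\omega)
$$

exists for every $\omega$. The least worst-case error with $k$ limits is

$$
e_k=\inf_{\text{towers of height }k}\ \sup_{\omega\in\Omega_K}|\Gamma_\infty(\omega)-V(0,0)|.
$$

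Any scheme that samples the rewards at finitely many points is a local method, even if it chooses those points adaptively. So is the exact solution of a problem that uses the rewards only on a bounded domain. Methods may depend on the model and on $K$, and their arithmetic is unrestricted. The towers we construct need only finitely many samples at each stage, by the next lemma.

**Lemma 2.3.** *Let $F:\Omega_K\to\mathbb R$ be continuous for locally uniform convergence, and let $\varepsilon>0$. There is a local method $\Gamma$, reading the rewards on a fixed finite set, with $|\Gamma-F|\le\varepsilon$.*

*Proof.* The set $\Omega_K$ is compact. Let $\Lambda_n$ be increasing finite sets with dense union. For some $n$, equality of $\omega$ and $\omega'$ on $\Lambda_n$ implies $|F(\omega)-F(\omega')|\le\varepsilon$. Otherwise two convergent subsequences with the same limit would contradict continuity. Take $\Gamma(\omega)=\min\{F(\omega'):\omega'=\omega\text{ on }\Lambda_n\}$. ∎

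**Theorem 2.2.** *Let $d=1$ and let Assumption 2.1 hold.*

(i) *Suppose $\mathcal V$ is a half-line. For every sequence $(\Gamma_n)$ of local methods there is a smooth $f$ with $(f,0)\in\Omega_K$ and*

$$
\limsup_{n\to\infty}|\Gamma_n(f,0)-V(0,0)|\ge KT-2c(0).
$$

(ii) *For every $\mathcal V$, some tower of height two has limit $V(0,0)$ on all of $\Omega_K$.*

(iii) *If $\mathcal V=\{0\}$ or $\mathcal V=\mathbb R$, one of the obstacles in (1.1) is never reached, and a tower of height one suffices.*

When $g=0$, comparison gives $|V|\le KT$. So (i) says that no scheme improves on the constant answer $0$ by more than $2c(0)$ in the worst case. For a concrete instance, take $\mathcal U=\mathcal V=\mathbb R_+$, $c=2$, $\chi=1$, $b=0$, $\sigma=1$, $T=1$ and $K=5$. The scheme of [10] then has asymptotic error at least $1$ for some smooth $f$, however its grids are chosen.

**Theorem 2.3.** *Let Assumption 2.1 hold.*

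(i) *For every model and every $K$, we have $e_k\le Ce^{-k^2/C}$ for all $k\ge1$.*

(ii) *For every $d\ge2$ there are a model with $b=0$ and $\sigma=I$, and a number $K$, such that $e_k\ge e^{-Ck^2}$ for all $k\ge1$. The rewards used in the proof are smooth, with each derivative bounded uniformly in $k$.*

## 3 Approximation by iterated stopping games

### 3.1 Chains of impulses

Let $\mathcal C=\{V\le H^cV\}$ be the contact set of player I. Define the *regret* of an impulse of either player by

$$
r_{\rm I}(t,x,\xi)=\max(V,H^cV)(t,x)-V(t,x+\xi)+c(\xi),
$$

$$
r_{\rm II}(t,x,\eta)=V(t,x+\eta)+\chi(\eta)-V(t,x).
$$

Both regrets are nonnegative, and $\inf_\xi r_{\rm I}=0$ on $\mathcal C$. For a fixed impulse, each has modulus of continuity $2M(|x-y|+|t-s|^{1/2})$.

The next lemma is a quantitative form of the use of (2.1)–(2.2) to exclude chains of impulses, an idea that goes back to the uniqueness proof in [7].

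**Lemma 3.1.** *For $\xi,\xi'\in\mathcal U$ and $\eta,\eta'\in\mathcal V$,*

$$
r_{\rm II}(t,x,\eta)+r_{\rm II}(t,x+\eta,\eta')\ge\delta,\qquad r_{\rm I}(t,x,\xi)+r_{\rm I}(t,x+\xi+\eta,\xi')\ge\delta.\tag{3.1}
$$

*Put $\varrho=\delta/(60M)$. Suppose four impulses $\zeta_1,\dots,\zeta_4$, each by either player, are applied at points $(s_i,y_i)$ with*

$$
|s_{i+1}-s_i|\le\varrho^2,\qquad|y_{i+1}-y_i-\zeta_i|\le\varrho.
$$

*Then their total regret is at least $\delta/2$.*

*Proof.* By (2.1), the first sum in (3.1) is at least $\delta+r_{\rm II}(t,x,\eta+\eta')$. For the second sum, use

$$
H^cV(t,x)\ge V(t,x+\xi+\eta+\xi')-c(\xi+\eta+\xi'),\qquad V(t,x+\xi+\eta)\ge V(t,x+\xi)-\chi(\eta).
$$

The sum is then at least $c(\xi)-\chi(\eta)+c(\xi')-c(\xi+\eta+\xi')\ge\delta$.

Now apply the four impulses consecutively from $y_1$, all at time $s_1$. The sequence of players contains (II, II), (I, I) or (I, II, I) as a block. So this chain has total regret at least $\delta$ by (3.1), with $\eta=0$ in the case (I, I). Returning to the points $(s_i,y_i)$ changes each of the last three regrets by at most $2M(3+\sqrt3)\varrho\le\delta/6$. ∎

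### 3.2 Rate of convergence

**Proposition 3.1.** *Let $U_0=V_0$ and $U_{m+1}=\mathcal D(\ell_m,H^\chi U_m)$. Suppose that $\ell_m\in\mathcal B$ and $\ell_m\le H^cU_m$, with equality on $\mathcal C$. Then $V_0\le U_m\le V$, and*

$$
V-U_m\le\epsilon_m:=Ce^{-m^2/C}.
$$

*Proof.* The bounds $V_0\le U_m\le V$ follow from (2.7) and monotonicity. Put

$$
Z_m=V-U_m,\qquad E_m(t)=\sup_{[t,T]\times\mathbb R^d}Z_m,
$$

with $E_m(t)=0$ for $t\ge T$. For $m\ge1$, let $\mathcal S_m$ be the closed set $\mathcal C\cup\{U_m=H^\chi U_{m-1}\}$.

*Step 1: one impulse.* Let $(s,y)\in\mathcal S_m$ and $\varepsilon>0$. We claim that some impulse $\zeta$, with regret $r$ at $(s,y)$, satisfies

$$
Z_m(s,y)\le Z_{m-1}(s,y+\zeta)-r+\varepsilon.\tag{3.2}
$$

If $U_m=H^\chi U_{m-1}$ at $(s,y)$, take an $\varepsilon$-minimizer in $H^\chi U_{m-1}$. Otherwise $(s,y)\in\mathcal C$, and (P) gives $U_m\ge\ell_{m-1}=H^cU_{m-1}$ there. Choose $\xi$ with $r=r_{\rm I}(s,y,\xi)\le\varepsilon/2$. Then

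$$
Z_m(s,y)\le V(s,y)-U_{m-1}(s,y+\xi)+c(\xi)\le Z_{m-1}(s,y+\xi)+r,
$$

which implies (3.2).

*Step 2: diffusion between impulses.* Outside $\mathcal S_m$, the function $V$ is a subsolution of (2.5) and $U_m$ is a supersolution. By Lemma 2.1,

$$
Z_m(t,x)\le\mathbb E\,Z_m(\theta,X_\theta)
$$

for every stopping time $\theta\le T$ not exceeding the hitting time of $\mathcal S_m$. With (3.2), this gives $E_m\le E_{m-1}$.

Now fix $0<h\le\varrho^2$, and let $p=p(h)$ be the left side of (2.4). Stop at the earliest of $t+h$, $T$ and the hitting time, and then use (3.2). We find that either

$$
Z_m(t,x)\le E_m(t+h)+pE_m(t),
$$

or there are a point $(s,y)$, with $t\le s\le t+h$ and $|y-x|\le\varrho$, and an impulse $\zeta$ with regret $r$ at that point, such that

$$
Z_m(t,x)\le Z_{m-1}(s,y+\zeta)-r+pE_m(t)+2\varepsilon.
$$

Apply this alternative up to four times, starting from $Z_{m+4}$. If the second case occurs every time, Lemma 3.1 bounds the total regret from below by $\delta/2$. Letting $\varepsilon\to0$, we obtain

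$$
E_{m+4}(t)\le\max\{E_m(t+h),\ E_m(t)-\delta/2\}+4pE_m(t).\tag{3.3}
$$

*Step 3: the recursion.* Since $E_0\le2M$, induction in (3.3) gives

$$
E_{4j}(0)\le\max_{0\le a\le j}\big[E_0(ah)-(j-a)\delta/2\big]+8jMp.
$$

Take $h=2T/j$ with $j$ large. If $a\ge j/2$, then $E_0(ah)=0$. If $a<j/2$, then $(j-a)\delta/2\ge2M$. Hence $E_{4j}(0)\le8jM\,p(2T/j)$, which tends to $0$ by (2.4). So there is $m_0$, depending only on the model and $K$, with $E_{m_0}(0)\le\delta/2$.

For $m\ge m_0$, inequality (3.3) reduces to $E_{m+4}(t)\le E_m(t+h)+4pE_m(t)$. Taking again $h=2T/j$ with $j$ large, we get

$$
E_{m_0+4j}(0)\le\sum_{a<j/2}\binom ja(4p)^{j-a}E_{m_0}(ah)\le\frac\delta2(16p)^{j/2}.
$$

By (2.4), $p\le Ce^{-j/C}$. Since $E_m$ is nonincreasing in $m$, the result follows. ∎

### 3.3 Proof of Theorem 2.3(i)

Let $H^c_R$ and $H^\chi_S$ be the intervention operators restricted to $|\xi|\le R$ and $|\eta|\le S$. Put

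$$
\Phi_{R,S}U=\mathcal D(H^c_RU,H^\chi_SU),\qquad R,S\in[0,\infty].
$$

For finite $R$ and $S$, the operators $H_R^c$ and $H^\chi_S$ are continuous under bounded, locally uniform convergence. Hence

$$
F_{n_k,\dots,n_1}(\omega)=\big(\Phi_{n_k,n_k}\cdots\Phi_{n_1,n_1}V_0\big)(0,0)
$$

is continuous on $\Omega_K$.

For fixed $U\in\mathcal B$ with $U(T,\cdot)=g$, Dini's theorem and (2.6) give $\Phi_{n,n}U\to\Phi_{\infty,\infty}U$ boundedly and locally uniformly. Letting $n_1,\dots,n_k$ tend to infinity in this order therefore gives $(\Phi_{\infty,\infty}^kV_0)(0,0)$. By Proposition 3.1, this is within $\epsilon_k$ of $V(0,0)$. It remains to replace each $F_{n_k,\dots,n_1}$ by a local method within $1/n_1$ of it, using Lemma 2.3. ∎

## 4 The one-dimensional problem

By reflection, we may assume that $\mathcal V$ is $\{0\}$, $\mathbb R_+$ or $\mathbb R$. Here and in Section 5, $\beta:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

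### 4.1 The contact set of player I

**Lemma 4.1.** *If $\mathcal V=\mathbb R$, then $\mathcal C$ is empty. If $\mathcal V=\mathbb R_+$, then $\mathcal C\subset[0,T]\times(-\infty,x^*]$ for some $x^*$ depending on the rewards.*

*Proof.* If $\mathcal V=\mathbb R$, take $\eta=-\xi$ and $\xi'=\xi$ in (3.1). This gives $r_{\rm I}\ge\delta/2$ everywhere, so $\mathcal C$ is empty.

Let $\mathcal V=\mathbb R_+$, and suppose $(t_n,x_n)\in\mathcal C$ with $x_n\to+\infty$. Passing to a subsequence, we may assume $2M|t_n-t_1|^{1/2}\le\delta/4$. Choose $\xi$ with $r_{\rm I}(t_1,x_1,\xi)\le\delta/4$, and then $n$ with $x_n\ge x_1+\xi$. Choose $\xi'$ with $r_{\rm I}(t_n,x_n,\xi')\le\delta/4$. Then $r_{\rm I}(t_1,x_n,\xi')\le\delta/2$, which contradicts (3.1) with $\eta=x_n-x_1-\xi$. ∎

### 4.2 One limit is not enough

*Proof of Theorem 2.2(i).* Assume $KT>2c(0)$, since otherwise there is nothing to prove. Put $\varrho_n=n+2\|\beta'\|_\infty$, and choose disjoint intervals $[y_n-2\varrho_n,y_n+2\varrho_n]\subset\mathbb R_+$. For $p\in\{0,1\}^{\mathbb N}$, set

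$$
f_p(x)=K-2K\sum_np_n\,\beta\Big(\frac{x-y_n}{\varrho_n}\Big).
$$

Then $(f_p,0)\in\Omega_K$. We show that the value detects whether $f_p$ has finitely many wells.

*Finitely many $p_n$ equal $1$.* Choose $\bar x$ such that $f_p=K$ on $[\bar x,\infty)$, and put $\mu(x)=2/(1+e^{x-\bar x})$. Then $f_p\ge K-2K\mu$ and $|\mu'|,|\mu''|\le\mu$. With $\lambda=\|b\|_\infty+\frac12\|\sigma\|_\infty^2$ and $s=T-t$, define

$$
w(t,x)=Ks-2Kse^{\lambda s}\mu(x).
$$

Since $\mathcal L\mu\le\lambda\mu$,

$$
-\partial_tw-\mathcal Lw=K-2Ke^{\lambda s}\big[\mu+s(\lambda\mu-\mathcal L\mu)\big]\le f_p.
$$

Also $w$ is nondecreasing in $x$, so $w\le H^\chi w$. Thus $w$ is a subsolution of (1.1), and $V\ge w$.

Letting $\xi\to+\infty$ and using (2.3), we get $H^cV(0,\cdot)\ge KT-2c(0)$. By (P),

$$
\inf V(0,\cdot)\ge\min\{KT-2c(0),\ \inf V(0,\cdot)+\inf\chi\}.
$$

Since $\inf\chi>0$, this gives

$$
V(0,0)\ge KT-2c(0).\tag{4.1}
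$$

*Infinitely many $p_n$ equal $1$.* By Lemma 4.1, $V$ is a subsolution of (2.5) for $x>x^*$. Take a large $n$ with $p_n=1$, and start $X$ at $(0,y_n)$. Let $\theta$ be the minimum of $T$ and the exit time from $(y_n-\varrho_n,y_n+\varrho_n)$, where $f_p=-K$. Lemma 2.1 gives

$$
V(0,y_n)\le-KT+(M+KT)\,\mathbb P(\theta<T).
$$

The probability tends to $0$ along such $n$. Since $V(0,0)\le V(0,y_n)+\chi(y_n)$, inequality (2.3) yields

$$
V(0,0)\le-KT+2c(0).\tag{4.2}
$$

*Conclusion.* Suppose the asserted inequality fails for every $f_p$. By (4.1) and (4.2), $\Gamma_n(f_p,0)$ is eventually positive when $p$ has finite support, and eventually negative otherwise.

On a bounded set, $f_p$ depends on finitely many coordinates of $p$. Hence $p\mapsto\Gamma_n(f_p,0)$ is locally constant, and the sets

$$
\{p:\Gamma_n(f_p,0)\le0\text{ for all }n\ge N\}
$$

are closed. They contain no sequence of finite support, so they are nowhere dense. Together with the countably many sequences of finite support, they cover $\{0,1\}^{\mathbb N}$. This contradicts Baire's theorem. ∎

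### 4.3 Two limits are enough

Write $V_m^{R,S}=\Phi_{R,S}^mV_0$.

**Proposition 4.1.** *If $d=1$, then at every point*

$$
V=\lim_{n\to\infty}\ \lim_{S\to\infty}V_n^{n,S}.
$$

*Proof.* *The inner limit.* Fix $R<\infty$. We show by induction on $m$ that $V_m^{R,S}\downarrow V_m^{R,\infty}$ locally uniformly. If this holds for $m$, then $H^\chi_SV_m^{R,S}\downarrow H^\chi V_m^{R,\infty}$ pointwise, because infima commute. By Dini's theorem the convergence is locally uniform. The operator $H^c_R$ is continuous, so (2.6) completes the induction.

*The outer limit.* The functions $V_m^{R,\infty}$ are at most $V$. They are nondecreasing in $R$, and by (2.7) also in $m$. It therefore suffices to prove that their supremum is $V$.

Let $P$ be the projection of $\mathcal C$ on the $x$-axis, and define

$$
\psi(x)=M-(2M+c(0))\min\{1,\operatorname{dist}(x,P)\},
$$

with $\operatorname{dist}(x,\emptyset)=\infty$. For $R\le\infty$, put $U_0^R=V_0$ and

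$$
U_{m+1}^R=\mathcal D(\psi\wedge H^c_RU_m^R,\ H^\chi U_m^R).
$$

Then $V_0\le U_m^R\le V_m^{R,\infty}\le V$, and consequently

$$
-M-c(0)\le H_R^cU_m^R\le M.
$$

This has two consequences. First, the lower obstacle equals $H_R^cU_m^R$ on $\mathcal C$, so Proposition 3.1 gives $U_m^\infty\ge V-\epsilon_m$. Second, wherever $\operatorname{dist}(x,P)\ge1$, the lower obstacle equals $\psi$ for every $R$.

We claim that, for every bounded interval $B$,

$$
U_m^R\uparrow U_m^\infty\quad\text{uniformly on }[0,T]\times(B+\mathcal V)\text{ as }R\to\infty.\tag{4.3}
$$

Assume this for $m$. The upper obstacles then converge in the same sense, since $B+\mathcal V+\mathcal V=B+\mathcal V$. The lower obstacles converge pointwise, because suprema commute, and hence locally uniformly. By Lemma 4.1, they are independent of $R$ outside a bounded part of $B+\mathcal V$; this is trivial when $\mathcal V=\{0\}$. So they too converge uniformly on $[0,T]\times(B+\mathcal V)$.

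A diffusion started in $B+\mathcal V$ remains in $B'+\mathcal V$ with probability uniformly close to $1$ when $B'$ is large. Now (2.6) gives (4.3) for $m+1$.

It follows that $\sup_RV_m^{R,\infty}\ge V-\epsilon_m$ for every $m$. ∎

*Proof of Theorem 2.2(ii) and (iii).* For finite $n$ and $S$, the number $V_n^{n,S}(0,0)$ is continuous in $\omega$. Proposition 4.1 and Lemma 2.3 give (ii).

If $\mathcal V=\{0\}$, then $V<H^\chi V$ everywhere and $S$ plays no role, so one limit remains.

If $\mathcal V=\mathbb R$, then $\mathcal C$ is empty, and $\psi=-M-c(0)$ does not depend on the rewards. Put $Y_0^S=V_0$ and $Y_{m+1}^S=\mathcal D(\psi,H_S^\chi Y_m^S)$. As in the inner limit above, $Y_m^S\downarrow U_m^\infty$. Since $V-\epsilon_m\le U_m^\infty\le V$,

$$
V=\lim_{n\to\infty}\ \min_{m\le n}\,(Y_m^n+\epsilon_m).
$$

Each term, evaluated at $(0,0)$, is continuous in $\omega$. Lemma 2.3 gives (iii). ∎

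## 5 A lower bound in the plane

We embed a game on a tree into a single planar model. Player I moves cheaply along columns and player II moves along rows. Between two rounds, the Brownian motion must cross a strip of fixed width. Doing so $k$ times before the horizon has probability of order $e^{-Ck^2}$, which explains the size of the bound.

### 5.1 The model and the rewards

Take $T=1$, $b=0$, $\sigma=I$ and

$$
\mathcal U=\mathbb R^2,\qquad\mathcal V=\mathbb R\times\{0\},\qquad\chi=1,\qquad c(\xi)=5-\beta(\xi_1/3).
$$

Since $4\le c\le5$, conditions (2.1) and (2.2) hold with $\delta=1$.

Let $\mathbb N=\{0,1,\dots\}$, $a\in\{-1,0,1\}^{\mathbb N\times\mathbb N}$ and $L\ge20$. Write $\beta_i(s)=\beta(s-Li)$ and $z_{ij}=(Li,Lj)$. Let $Q_{ij}(s)$ be the closed square with centre $z_{ij}$ and half-side $s$. Define

$$
g(x)=\sum_j\beta_j(x_2)\Big(\frac72+\frac12\sum_ia_{ij}\beta_i(x_1)\Big),\qquad\phi(x)=\frac14\sum_{a_{ij}=1}\beta_i(x_1)\beta_j(x_2),\qquad f=\phi-\frac12\Delta g.
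$$

The graph of $g$ has a ridge of height $7/2$ along each row. We call $(i,j)$ a *peak* if $a_{ij}=1$, and a *pass* if $a_{ij}=-1$. The ridge has height $4$ at peaks and height $3$ at passes.

We have $0\le g\le4$, and $g$ oscillates by at most $1$ on each horizontal line. Hence $H^cg\le g\le H^\chi g$. All derivatives of $f$ and $g$ are bounded independently of $a$ and $L$, so $(f,g)\in\Omega_K$ for a fixed $K$.

The functions $g$ and $g+(1-t)/4$ are a subsolution and a supersolution of (1.1). Therefore $v=V-g$ satisfies

$$
0\le v\le(1-t)/4.\tag{5.1}
$$

In terms of $v$, equation (2.5) reads $-\partial_tv-\frac12\Delta v=\phi$.

Define sets of columns $A_m$ and $B_m$, starting from $A_0=B_0=\emptyset$, as follows.

- $i\in A_{m+1}$ if column $i$ contains a peak $(i,j)$ such that every pass $(i',j)$ in that row has $i'\in A_m$.
- $i\in B_{m+1}$ if, for every peak $(i,j)$ in column $i$, some pass $(i',j)$ in that row has $i'\in B_m$.

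These are the columns won within $m$ rounds by player I and by player II, respectively, in the game where I chooses a peak, II replies with a pass, and a player with no move loses.

### 5.2 Columns won by player I

Fix $h\in(0,1]$, and put

$$
q=\mathbb P\Big(\sup_{s\le1}|W^1_s|<1\Big)\,\mathbb P(W^2_h\ge4),\qquad\alpha_m(t)=\frac{q^m}{16}(1-t-mh)^+.
$$

**Lemma 5.1.** *If $(i,j)$ is a pass and $i\in A_m$, then $v(t,\cdot)\ge\alpha_m(t)$ on $Q_{ij}(2)$.*

*Proof.* The case $m=0$ is vacuous. Assume the statement for $m$. Let $i\in A_{m+1}$, and let $(i,j')$ be a peak as in the definition.

*Step 1: the row.* Suppose $|x_2-Lj'|\le1$. If $x\in Q_{i'j'}(2)$ for a pass $(i',j')$, then $g(x)\ge3$ and $v\ge\alpha_m$ by induction. Otherwise $g(x)\ge7/2$. In both cases $V\ge3+\alpha_m$. Hence $H^\chi V\ge4+\alpha_m$ throughout this band.

*Step 2: the peak.* On the unit disc about $z_{ij'}$, we have $g=4$ and $\phi=1/4$. For $t\le1-mh$, put

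$$
w(t,x)=\alpha_m(t)\,(1-|x-z_{ij'}|^2).
$$

This function vanishes on the circle and at $t=1-mh$. It satisfies $-\partial_tw-\frac12\Delta w\le\frac1{16}+2\alpha_m\le\frac3{16}$.

At a negative minimum of $v-w$ we would have $v<\alpha_m$, and so $V<H^\chi V$ by Step 1. The supersolution inequality would then give $-\partial_tw-\frac12\Delta w\ge\frac14$, a contradiction. Thus $v\ge w$. Together with (5.1), this gives $V(t,z_{ij'})\ge4+\alpha_m(t)$ for all $t$.

*Step 3: the column.* If $|x_1-Li|\le3$, player I reaches $z_{ij'}$ from $x$ at cost $4$. So $H^cV\ge\alpha_m$ on this strip. Since $H^\chi V\ge1$, property (P) gives $V\ge\alpha_m$ there.

*Step 4: the pass.* Let $(i,j)$ be a pass, and consider the rectangle

$$
G=\{|x_1-Li|<3,\ |x_2-Lj|<2\}.
$$

In $G$, (5.1) gives

$$
V\le\tfrac72\beta_j(x_2)+\tfrac14<3\beta_j(x_2)+1\le H^\chi V.
$$

So $v$ is a nonnegative supersolution of $-\partial_tv-\frac12\Delta v=0$ in $G$. On the horizontal sides $g=0$, so $v\ge\alpha_m$ there by Step 3.

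Starting from any point of $Q_{ij}(2)$, Brownian motion leaves $G$ through a horizontal side within time $h$ with probability at least $q$. For $t+h\le1$, Lemma 2.1 therefore gives

$$
v(t,x)\ge q\,\alpha_m(t+h)=\alpha_{m+1}(t).
$$

For later times, $\alpha_{m+1}(t)=0$. ∎

### 5.3 Columns won by player II

Put $\varepsilon_L=\mathbb P(\sup_{s\le1}|W_s|\ge L/2-2)$.

**Lemma 5.2.** *If $(i,j)$ is a pass and $i\in B_m$, then $v\le m\varepsilon_L$ on $[0,1]\times Q_{ij}(2)$.*

*Proof.* Again the case $m=0$ is vacuous. Assume the statement for $m$, and let $i\in B_{m+1}$. We first show that

$$
H^cV(t,x)\le m\varepsilon_L\qquad\text{whenever }|x_1-Li|\le L/2.\tag{5.2}
$$

It suffices to consider targets $y$ with $V(t,y)>c(y-x)$. By (5.1), such a target has $g(y)>15/4$, so $y\in Q_{i''j'}(2)$ for some peak $(i'',j')$. Also $c(y-x)<17/4$, which forces $|y_1-x_1|<6$. Hence $L|i''-i|\le8+L/2<L$, and $i''=i$.

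Since $i\in B_{m+1}$, there is a pass $(i',j')$ with $i'\in B_m$. The point $y'=(Li',y_2)$ lies in $Q_{i'j'}(2)$, and $g(y')\le3$. Player II can jump from $y$ to $y'$, so

$$
V(t,y)\le1+V(t,y')\le4+m\varepsilon_L.
$$

As $c\ge4$, this proves (5.2).

Now let $(i,j)$ be a pass. In $Q_{ij}(L/2)$ we have $\phi=0$. On the part of its interior where $v>m\varepsilon_L$, inequality (5.2) gives $V\ge v>H^cV$. So $v$ is a subsolution of $-\partial_tv-\frac12\Delta v=0$ there.

Start in $Q_{ij}(2)$, and stop when $v\le m\varepsilon_L$ or when $X$ reaches the boundary of $Q_{ij}(L/2)$. By (5.1), this happens by time $1$. The boundary is reached with probability at most $\varepsilon_L$. Lemma 2.1 and (5.1) give $v\le m\varepsilon_L+\varepsilon_L/4$. ∎

### 5.4 Proof of Theorem 2.3(ii)

Fix $k\ge1$. In the Cantor space of maps $p:\mathbb N^{2k}\to\{0,1\}$, consider

$$
\mathcal T=\{p:\ \exists n_1\,\forall n_2\cdots\exists n_{2k-1}\,\forall n_{2k}\quad p(n_1,\dots,n_{2k})=1\}.
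$$

We use two classical facts [12, Sections 22–24].

- The set $\mathcal T$ is $\boldsymbol\Sigma^0_{2k}$-complete. It is therefore not $\boldsymbol\Pi^0_{2k}$, and hence not $\boldsymbol\Pi^0_{k+1}$.
- If $F$ is a $k$-fold iterated pointwise limit of continuous functions, then each set $\{F\ge s\}$ is $\boldsymbol\Pi^0_{k+1}$.

*Encoding.* Label the columns by the words over $\mathbb N$ of even length at most $2k$, with the empty word in column $0$. Label the rows $j\ge1$ by the words of odd length less than $2k$. Given $p$, define $a$ as follows.

- Put $a_{ij}=1$ if the word of row $j$ extends that of column $i$ by one letter.
- Put $a_{ij}=-1$ if the word of column $i$ extends that of row $j$ by one letter. When the word of column $i$ has length $2k$, require in addition that $p$ vanish on it.
- Put $a_{00}=-1$, and set all remaining entries to $0$.

Columns of length $2k$ contain no peaks, so they belong to $B_1$. Consider a column of length $2(k-m)$, where $1\le m\le k$, and substitute its word for the first variables of the formula defining $\mathcal T$. By induction on $m$, this column belongs to $A_m$ if the remaining formula is true, and to $B_{m+1}$ if it is false. In particular, $0\in A_k$ when $p\in\mathcal T$, and $0\in B_{k+1}$ otherwise.

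*The gap.* Take $h=1/(2k)$ and $\gamma=\alpha_k(0)=q^k/32$. The Gaussian tail bound gives $q\ge e^{-Ck}$, and so $\gamma\ge e^{-Ck^2}$. Choose $L$ so large that $(k+1)\varepsilon_L\le\gamma/2$. Since $(0,0)$ is a pass and $g(0)=3$, Lemmas 5.1 and 5.2 give

$$
V(0,0)\ge3+\gamma\quad(p\in\mathcal T),\qquad V(0,0)\le3+\gamma/2\quad(p\notin\mathcal T).
$$

*The contradiction.* On a bounded set, the rewards depend on finitely many values of $p$. Every local method is therefore a continuous function of $p$. If a tower of height $k$ had error less than $\gamma/4$ throughout $\Omega_K$, we would have

$$
\mathcal T=\{p:\Gamma_\infty\ge3+3\gamma/4\}\in\boldsymbol\Pi^0_{k+1},
$$

which is false. Hence $e_k\ge\gamma/4\ge e^{-Ck^2}$, after enlarging $C$.

For $d>2$, take $\mathcal U=\mathbb R^d$, let $\mathcal V$ be the first coordinate axis, and keep the same formulas for the costs and rewards. By uniqueness, the value is the planar value, so the same bound holds. ∎

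## 6 Conclusion

Under Assumption 2.1, equation (1.1) has a unique solution, and this solution is Lipschitz in space. That does not make it accessible to a convergent scheme on bounded domains. In dimension one, exactly two limits are needed when $\mathcal V$ is a half-line and $KT>2c(0)$. In the model of Section 5, reaching accuracy $\varepsilon$ takes a number of nested limits of order $\sqrt{\log(1/\varepsilon)}$, and no model requires a larger order.

Our upper bounds count limits and do not address arithmetic cost. Our lower bounds rely on the boundedness of the costs, which (2.2) imposes on $\mathcal V$. They say nothing about costs that grow at infinity, such as those in the exchange rate experiment of [10], which do not satisfy (2.2). It remains open to characterize the models in dimension $d\ge2$ for which finitely many limits suffice.
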